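\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}
\newcommand{\toD}{\stackrel{D}{\rightarrow}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bV}{\bm{V}}
\newcommand{\hV}{\widehat{\bm{V}}}
\newcommand{\hb}{\widehat{\bm{\beta}}}

\begin{document}

\title{\bf A short proof of asymptotic normality for circular local likelihood regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that the local likelihood estimator with a circular covariate and an exponential family response is asymptotically normal, a result stated by Alonso-Pena, Gijbels and Crujeiras. The distance from a trial point to the maximizer is bounded by the score at that point. It is therefore enough to evaluate the score at two explicit points, one for the bias and one for the random fluctuation. No uniform approximation of the likelihood is needed, and the argument covers every degree and the whole range of smoothing parameters. The original statement requires a corrected centring and a tail condition, which is automatic in the usual cases. Examples show that these amendments cannot be avoided, and the tail condition is proved to be necessary.
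\end{abstract}

\noindent{\it Keywords:} Central limit theorem, Circular covariate, Concavity, Exponential family

\section{Introduction}\label{sec:intro}

Directions, phases and times of day are observations on the circle, and regression on such covariates has to respect their periodicity \citep{MJ}. For a real-valued response, \citet{DPT} proposed fitting a polynomial in the sine of the angular difference by kernel weighted least squares. \citet{AGC} replaced the sum of squares by a log-likelihood, which brings binary and count responses within reach. Their main result, Theorem~1, states that the resulting estimator is asymptotically normal when the response belongs to an exponential family.

The only proof of that result known to us is the original one, which adapts the Euclidean argument of \citet{FHW}. It expands the log-likelihood to third order and appeals to the quadratic approximation lemma. That lemma rests on the fact that pointwise convergence of random convex functions is locally uniform; see \citet{HP} for a concise account. It also requires a stochastically bounded score, and so does not apply when the bias dominates the noise. In the Euclidean setting, \citet{FWF} exclude this regime by assumption and work with a compactly supported kernel.

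We guess the maximizer and then check the guess. The observations near the point of estimation make the local likelihood strongly concave, and the others can only add to its concavity. Hence the error of any guess is at most a constant times its score. Applied to the expected likelihood, this bound gives the bias. Applied to the observed likelihood, it gives existence, uniqueness and the limit law at once. The only probabilistic tools are Chebyshev's inequality and Lyapunov's central limit theorem.

The individual ideas are classical. The error bound is the standard one for strongly convex functions \citep[Section~9.1.2]{BV}. Its closest statistical use is in \citet[Theorems~2.1 and~3.1]{Kuch}, where the Hessian is controlled from both sides on a ball; here a lower bound suffices. Our second guess is a Newton step, as in one-step estimation \citep[Section~5.7]{vdV}, which \citet{FC} studied for local quasi-likelihood. Centring at the maximizer of the expected local likelihood follows \citet{HJ}. Reading a directional kernel as a function of chord length is familiar from density estimation on the sphere \citep{HWC}.

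Taken literally, the theorem of \citet{AGC} is false in some cases, for instance for local cubic Poisson regression with very little smoothing. We prove it with a corrected centring and with a tail condition that follows from its own conclusion, so no case in which it is true is excluded by that condition.

Section~\ref{sec:estimation} defines the estimator, states the theorem and treats the usual response distributions. Section~\ref{sec:original} compares the statement with the original one, and Section~\ref{sec:discussion} compares the proofs. The complete proof of the theorem is in Appendix~\ref{ap:theorem}. Appendix~\ref{ap:props} proves the complementary results, on which the theorem does not depend.

\section{Local likelihood estimation with a circular covariate}\label{sec:estimation}

Let $(\Theta_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\Theta,Y)$, where $\Theta$ has density $f$ on the circle. Given $\Theta$, the response has log-density
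\[
l[g(\Theta),Y]=\psi^{-1}\{Yg(\Theta)-b[g(\Theta)]\}+c_0(Y,\psi),
\]
with $\psi>0$ known and $g$ an unknown function on the circle. Its conditional mean and variance are $b'[g(\Theta)]$ and $\psi b''[g(\Theta)]$. Fix a point $\theta_0$, a degree $p\geq0$ and a measurable function $K:[0,\infty)\to[0,\infty)$. For a concentration $\kappa=\kappa_n$, the estimator $\hb=(\hat\beta_0,\ldots,\hat\beta_p)^\top$ maximizes
\begin{equation}\label{eq:lik}
\sum_{i=1}^n w_i\, l\Big(\sum_{j=0}^p\beta_j\sin^j(\Theta_i-\theta_0),Y_i\Big),
\qquad w_i=K[\kappa\{1-\cos(\Theta_i-\theta_0)\}],
\end{equation}
over $\R^{p+1}$. This presupposes that $b$ is finite on $\R$. Restricted parameter spaces are considered in Remark~\ref{rem:domain}.

\subsection{Asymptotic normality}

Write $h=\kappa^{-1/2}$, $N=nh$ and
\[
\bz(u)=\Big(1,u,\ldots,\frac{u^p}{p!}\Big)^{\top},\qquad
\bx_i=\bz\Big(\frac{\sin(\Theta_i-\theta_0)}{h}\Big),\qquad
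\xi_i=\frac{|\bx_i|_\infty}{\sqrt N},
\]
where $|\cdot|_\infty$ is the maximum norm and $|\cdot|$ will denote the Euclidean norm. Since the fit is a polynomial in the sine, the quantities being estimated are
\[
g_j=\frac{d^j}{ds^j}\,g(\theta_0+\arcsin s)\Big|_{s=0}.
\]
These equal $g^{(j)}(\theta_0)$ for $j\leq2$. The normalized estimator $\hb_N$ has coordinates $\sqrt N h^j(j!\hat\beta_j-g_j)$, $j=0,\ldots,p$. With $\tau=b''(g_0)f(\theta_0)$ and $\gamma=g_{p+1}/(p+1)!$, define
\begin{gather*}
\bm A=-\frac{\tau}{\psi}\int_\R \bz\bz^\top K(u^2/2)\,du,\qquad
\bm C=\frac{\tau}{\psi}\int_\R \bz\bz^\top K^2(u^2/2)\,du,\\
\bm q=-\sqrt N h^{p+1}\,\frac{\tau\gamma}{\psi}\int_\R \bz\, u^{p+1}K(u^2/2)\,du .
\end{gather*}
The substitution $r=u^2/2$ turns these into the matrices and the vector of \citet{AGC}, with $g_{p+1}$ in place of $g^{(p+1)}(\theta_0)$.

\begin{theorem}\label{thm}
Let $\kappa\to\infty$ and $n\kappa^{-1/2}\to\infty$, and suppose that
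\begin{itemize}[noitemsep,topsep=2pt]
\item[C1.] $f$ is bounded and positive at $\theta_0$,
\item[C2.] $g$, $f$ and $b$ are of class $C^{p+2}$, $C^1$ and $C^3$, respectively,
\item[C3.] $\bm A$ is nonsingular,
\item[C4.] there are $B,\alpha>0$ with $K(r)\leq Be^{-\alpha r}$ for all $r$,
\item[C5.] $\sum_{i:\,\xi_i>1}w_i\,\xi_i\,|b'(c\,\xi_i)|\toP0$ for every $c\in\R$.
\end{itemize}
Then $\hb$ exists and is unique with probability tending to one, and there are nonrandom vectors $\bm m_n$ such that
\begin{equation}\label{eq:main}
\hb_N-\bm m_n\toD\mathcal N(\bm 0,\bm A^{-1}\bm C\bm A^{-1}),\qquad
\bm m_n=\bm A^{-1}\bm q+O\big(\sqrt N h^{p+2}\big).
\end{equation}
\end{theorem}

Appendix~\ref{ap:theorem} contains the proof. The vector $\bm m_n$ is the value that $\hb_N$ takes when \eqref{eq:lik} is replaced by its expectation.

\begin{remark}
If $\bm q\neq\bm 0$, then $\bm m_n$ equals $\bm A^{-1}\bm q$ up to a relative error $O(h)$ in norm, however slowly $\kappa$ grows. This quantifies the factor $1+o(1)$ of the original statement. If $nh^{2p+5}\to0$, one may simply take $\bm m_n=\bm A^{-1}\bm q$.
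\end{remark}

\subsection{Particular cases: normal, Bernoulli \& Poisson responses}

Conditions C1--C4 are those of \citet{AGC}. Condition C5 concerns only observations with small weight and large leverage, and it seldom needs checking.

\begin{prop}\label{prop:suff}
Under the other assumptions of Theorem~\ref{thm}, each of the following implies C5:
\begin{itemize}[noitemsep,topsep=2pt]
\item[a)] $\liminf nh^{2p+1}>0$,
\item[b)] $K$ has compact support,
\item[c)] $p\geq1$ and, for some $M$, $|b'(y)|\leq M\exp(M|y|^{2/p})$ for all $y$.
\end{itemize}
\end{prop}

See Appendix~\ref{ap:props} for the proof. Case a) includes $p=0$ and, for every $p$, the usual choice $\kappa\asymp n^{2/(2p+3)}$. Case c) includes normal, Bernoulli and binomial responses for every $p\geq1$, and Poisson responses for $p=1,2$, with no further restriction on $\kappa$ or $K$.

\begin{remark}\label{rem:domain}
Suppose that the natural parameter ranges over an open interval $\mathcal I\neq\R$, and that \eqref{eq:lik} is maximized subject to the fitted values lying in $\mathcal I$ whenever $w_i>0$. Under C1--C4, the conclusion of Theorem~\ref{thm} still holds if $K$ has compact support. It also holds if $nh^{2p+1}\to\infty$ and $\sum_{j\leq p}g_js^j/j!\in\mathcal I$ for all $|s|\leq1$. Both claims are proved in Appendix~\ref{ap:props}. Some such restriction is needed. For $\mathcal I=(-\infty,0)$, $p=1$, a positive kernel and uniform $\Theta$, the constraint forces $|\hat\beta_1|\leq[1+o_P(1)]|\hat\beta_0|$. This contradicts \eqref{eq:main} if $|g_1|>|g_0|$ or if $nh^3$ is bounded.
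\end{remark}

\section{Relation with the original statement}\label{sec:original}

The statement in \citet{AGC} omits C5, uses $g^{(j)}(\theta_0)$ instead of $g_j$, and centres at $\bm A^{-1}\bm q[1+o(1)]$. In the examples below, $\Theta$ is uniform and $K(r)=e^{-r}$ is the von Mises kernel, so C1--C4 hold.

\subsection{The tail condition}

\begin{prop}\label{prop:nec}
Under the other assumptions of Theorem~\ref{thm}, suppose that $\hb_N-\bm m_n'\toD\mathcal N(\bm 0,\bm A^{-1}\bm C\bm A^{-1})$ for some nonrandom vectors $\bm m_n'$. Then C5 holds.
\end{prop}

This is also proved in Appendix~\ref{ap:props}. Thus Theorem~\ref{thm} applies whenever the original conclusion is true. Since a limit law determines its centring up to $o(1)$, the two conclusions then coincide.

Condition C5 can fail. Take Poisson responses with $g\equiv0$, $p=3$ and $\kappa=n$. An observation with $|\sin(\Theta_i-\theta_0)|\geq1/2$ has $\xi_i\geq n^{5/4}/48$ and $w_i\geq e^{-2n}$, so its term $w_i\xi_ie^{\xi_i}$ diverges. By Proposition~\ref{prop:nec}, no nonrandom centring gives the asserted limit. The obstruction can also be seen directly. The likelihood equation for $\beta_0$ bounds all fitted values above by $2n+O_P(\log n)$, whereas the asserted limit would make the cubic term fluctuate on the scale $n^{5/4}$.

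\subsection{The centring}

The numbers $g_j$ and $g^{(j)}(\theta_0)$ first differ at $g_3=g'''(\theta_0)+g'(\theta_0)$. Take normal responses and $g(\theta)=\sin(\theta-\theta_0)$. The local model is exact for $p\geq1$, so $\bm m_n=\bm 0$, and $g_3=0$ while $g'''(\theta_0)=-1$. Using $g'''(\theta_0)$ shifts $\bm A^{-1}\bm q$ (if $p=2$) or $\hb_N$ (if $p=3$) by a vector of exact order $\sqrt Nh^3$. This shift diverges when $nh^7\to\infty$.

Finally, the remainder cannot be purely multiplicative. Take normal responses, $p=1$ and $g(\theta)=\{1-\cos(\theta-\theta_0)\}^2$, so that $\bm q=\bm 0$. By symmetry, the first coordinate of $\bm m_n$ is $\sqrt N\,\E[w_1g(\Theta_1)]/\E[w_1]$. This has exact order $\sqrt Nh^4$ and diverges when $nh^9\to\infty$.

\section{Discussion}\label{sec:discussion}

The proof in Appendix~\ref{ap:theorem} dispenses with the two main components of the original one. First, the quadratic approximation lemma and the uniform convergence theorem behind it are replaced by the sign of a derivative along a ray. Second, the original proof computes four moments separately, splitting the integrals into half-circles and distinguishing parities. In terms of chord length the kernel is exactly Euclidean, and one short lemma gives all of these moments.

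The argument also avoids two steps that C1--C4 do not justify. The normalized score at the Taylor coefficients need not be stochastically bounded unless $nh^{2p+3}=O(1)$; we work instead at a point where the score has mean zero. Moreover, the original proof treats the rescaled regressors as bounded, although they reach the order $h^{-p}$. Here they cause no difficulty in the curvature bound, and they matter only in one evaluation of the score. This is what identifies C5 as the exact condition when $b$ is finite on $\R$. For restricted parameter spaces we have given sufficient conditions only.

\appendix

\section{Proof of Theorem 1}\label{ap:theorem}

Take $\theta_0=0$ and $\Theta\in(-\pi,\pi]$, and drop the index $i$ for a generic observation. The rescaled signed chord $U=2\sin(\Theta/2)/h$ satisfies
\[
w=K(U^2/2),\qquad \sin\Theta=hU\cos(\Theta/2),\qquad |\Theta|\leq\pi h|U|/2 .
\]
Let $O^*(\varepsilon)$ denote a function of $\Theta$ bounded by $\varepsilon M(1+|U|)^M$, where $M$ is a generic constant independent of $n$. With $\bm a=(g_0,hg_1,\ldots,h^pg_p)^\top$,
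\begin{equation}\label{eq:taylor}
\bx=\bz(U)+O^*(h),\qquad g(\Theta)=\bx^\top\bm a+\gamma h^{p+1}U^{p+1}+O^*(h^{p+2}).
\end{equation}
Indeed, $\cos(\Theta/2)=1+O^*(h)$, and $g(\Theta)-\sum_{j\leq p+1}g_j\sin^j(\Theta)/j!=O(|\Theta|^{p+2})$, by Taylor's formula for $|\Theta|\leq1$ and by boundedness elsewhere.

\begin{lemma}\label{lem:kernel}
Let $k\geq1$ and $\phi_n(\Theta)=\phi(U)+O^*(h)$, where $\phi$ is measurable and grows at most polynomially. Then
\[
h^{-1}\E[w^k\phi_n(\Theta)]=f(0)\int_\R\phi(u)K^k(u^2/2)\,du+O(h),
\]
and $N^{-1}\sum_iw_i^k\phi_n(\Theta_i)$ has the same limit in probability. In particular, $h^{-1}\E[w^kO^*(1)]=O(1)$.
\end{lemma}

\begin{proof}
The event $|hU|>1$ contributes $O(h)$, because there $w\leq Be^{-\alpha/(2h^2)}$ and $|U|\leq2/h$. On $[-1,1]$, the density of $hU$ is $f(2\arcsin(s/2))/\sqrt{1-s^2/4}=f(0)+O(|s|)$. The remaining contribution is therefore $\int_{|u|\leq1/h}[f(0)\phi(u)+O^*(h)]K^k(u^2/2)\,du$, and C4 gives the formula. The sample average has this mean, and variance at most $N^{-1}h^{-1}\E[w^{2k}\phi_n^2]=O(1/N)$.
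\end{proof}

In the coordinates $t_j=j!h^j\beta_j$, the estimator is the maximizer $\hat{\bt}$ of
\[
L_n(\bt)=\frac1N\sum_{i=1}^nw_i\{Y_i\bx_i^\top\bt-b(\bx_i^\top\bt)\},
\]
and $\hb_N=\sqrt N(\hat{\bt}-\bm a)$. Put $\bar L_n=\E L_n$, which may be differentiated under the expectation since $\bx$ is bounded for each $n$. By C3, the matrix $\bm H=-\psi\bm A$ is positive definite and the exponential family is nondegenerate. Hence $b''>0$ on $\R$, and $L_n$ and $\bar L_n$ are concave.

\begin{lemma}\label{lem:score}
For each $R>0$ there is $\lambda>0$ such that the following holds for $L=\bar L_n$ when $n$ is large, and for $L=L_n$ with probability tending to one. Whenever $|\bs|\leq R$ and $|\nabla L(\bs)|<\lambda$, the function $L$ has a unique maximizer, at distance at most $|\nabla L(\bs)|/\lambda$ from $\bs$.
\end{lemma}

\begin{proof}
Choose $u_0$ such that $\int_{-u_0}^{u_0}\bz\bz^\top K(u^2/2)\,du$ is positive definite. For $|U|\leq u_0$ and $|\bt|\leq R+1$, the value $\bx^\top\bt$ is bounded, so $b''(\bx^\top\bt)\geq\delta$ for some $\delta>0$. Discarding the other observations gives
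\[
-\nabla^2L_n(\bt)\succeq\frac{\delta}{N}\sum_{i=1}^nw_i\bx_i\bx_i^\top\ind\{|U_i|\leq u_0\},\qquad|\bt|\leq R+1 .
\]
The right side is free of $\bt$, and by Lemma~\ref{lem:kernel} both it and its mean have a positive definite limit. So $-\nabla^2L\succeq\lambda\bm I$ on this ball, for some $\lambda>0$. For a unit vector $\bm e$ and $y\geq0$, concavity now gives
\[
\frac{d}{dy}L(\bs+y\bm e)\leq|\nabla L(\bs)|-\lambda\min(y,1),
\]
which is negative for $y>|\nabla L(\bs)|/\lambda$. Thus the maximum is attained, and only in the closed ball of that radius about $\bs$, where $L$ is strictly concave.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{Step 1: the bias.} Define $\bm d$ by $\bm A^{-1}\bm q=\sqrt Nh^{p+1}\bm d$, that is, by
\begin{equation}\label{eq:normal}
\int_\R\bz\,(\gamma u^{p+1}-\bz^\top\bm d)K(u^2/2)\,du=\bm 0 .
\end{equation}
Our first guess is $\bs=\bm a+h^{p+1}\bm d$. Since $|\bx|\leq Mh^{-p}$,
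\begin{equation}\label{eq:fit}
\bx^\top\bt\ \text{ is uniformly bounded and equals }\ g_0+O^*(h)\quad\text{whenever }\ \bt=\bm a+O(h^{p+1}).
\end{equation}
The same is true of $g(\Theta)$. As $b''$ is locally Lipschitz, the mean value theorem and \eqref{eq:taylor} give
\[
b'[g(\Theta)]-b'(\bx^\top\bs)=h^{p+1}\big\{b''(g_0)[\gamma U^{p+1}-\bz(U)^\top\bm d]+O^*(h)\big\}.
\]
By Lemma~\ref{lem:kernel} and \eqref{eq:normal},
\[
\nabla\bar L_n(\bs)=h^{-1}\E\big[w\bx\{b'[g(\Theta)]-b'(\bx^\top\bs)\}\big]=O(h^{p+2}).
\]
Lemma~\ref{lem:score} shows that $\bar L_n$ has a maximizer $\bt_n=\bs+O(h^{p+2})$. So $\bm m_n=\sqrt N(\bt_n-\bm a)$ has the form stated in \eqref{eq:main}.

\medskip
\emph{Step 2: the score.} Put $\eta_i=\bx_i^\top\bt_n$ and
\[
\bm Z_n=\sqrt N\,\nabla L_n(\bt_n)=\sum_{i=1}^nN^{-1/2}w_i\bx_i\{Y_i-b'(\eta_i)\}.
\]
The summands are independent and identically distributed, with mean zero because $\nabla\bar L_n(\bt_n)=\bm 0$. Given $\Theta$, the variable $Y-b'(\eta)$ has second moment $\psi b''(g_0)+O^*(h)$, by \eqref{eq:fit}. Its fourth moment is bounded, since moments are continuous in the natural parameter and $g$ has compact range. By Lemma~\ref{lem:kernel}, $\operatorname{Var}(\bm Z_n)\to\psi^2\bm C$ and the fourth moments of the summands add up to $O(1/N)$. Lyapunov's theorem yields
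\[
\bV_n=\bm H^{-1}\bm Z_n\toD\mathcal N(\bm 0,\bm A^{-1}\bm C\bm A^{-1}).
\]

\emph{Step 3: the estimator.} Our second guess is $\tilde{\bt}=\bt_n+\bV_n/\sqrt N$. For $\bv\in\R^{p+1}$, write
\[
\Delta_i(\bv)=\bx_i^\top\bv/\sqrt N,\qquad
r_i(\bv)=b'(\eta_i+\Delta_i(\bv))-b'(\eta_i)-b''(\eta_i)\Delta_i(\bv).
\]
Then, exactly,
\begin{equation}\label{eq:check}
\sqrt N\,\nabla L_n(\tilde{\bt})
=\Big(\bm H-\frac1N\sum_{i=1}^nw_ib''(\eta_i)\bx_i\bx_i^\top\Big)\bV_n-\sum_{i=1}^nw_i\frac{\bx_i}{\sqrt N}\,r_i(\bV_n).
\end{equation}
Lemma~\ref{lem:kernel} and \eqref{eq:fit} give
\begin{equation}\label{eq:lln}
\frac1N\sum_{i=1}^nw_ib''(\eta_i)\bx_i\bx_i^\top\toP\bm H,\qquad
\sum_{i=1}^nw_i\xi_i^3=O_P(N^{-1/2}).
\end{equation}
Moreover, for $\bv$ in any bounded set there is a constant $M$ with
\begin{equation}\label{eq:rem}
|r_i(\bv)|\leq M\xi_i^2+\big\{|b'(M\xi_i)|+|b'(-M\xi_i)|\big\}\ind\{\xi_i>1\}.
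\end{equation}
For $\xi_i\leq1$ this is Taylor's formula on a compact interval. For $\xi_i>1$ it holds because $\eta_i$ is bounded, $|\eta_i+\Delta_i(\bv)|\leq M\xi_i$ and $b'$ is monotone. Since $\bV_n=O_P(1)$, it follows from \eqref{eq:lln}, \eqref{eq:rem} and C5 that \eqref{eq:check} is $o_P(1)$. By Lemma~\ref{lem:score}, $\hat{\bt}$ exists and is unique with probability tending to one, and $\sqrt N(\hat{\bt}-\tilde{\bt})\toP\bm 0$. In other words, $\hb_N-\bm m_n=\bV_n+o_P(1)$.
\end{proof}

\section{Proofs of the complementary results}\label{ap:props}

We keep the notation of Appendix~\ref{ap:theorem}, where C5 was not used until after \eqref{eq:rem}.

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
In cases a) and b), the $\xi_i$ with $w_i>0$ are uniformly bounded. The sum in C5 is then at most $M\sum_iw_i\xi_i^3$, and \eqref{eq:lln} applies. In case c), once $N>1$, the inequality $\xi_i>1$ forces $|U_i|>1$, and so $\xi_i\leq|U_i|^p/\sqrt N$. Hence $|b'(c\xi_i)|\leq Me^{\alpha U_i^2/4}$ for large $n$, and the sum in C5 is at most $MB\sum_ie^{-\alpha U_i^2/4}\xi_i^3$. This is $O_P(N^{-1/2})$, by Lemma~\ref{lem:kernel} for the kernel $e^{-\alpha r/2}$.
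\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Lemma~\ref{lem:score} at $\bs=\bt_n$ shows that $\hV_n=\sqrt N(\hat{\bt}-\bt_n)=O_P(1)$. Therefore $\bm m_n'-\bm m_n$ is bounded. Define $\|\bv\|^2=\bv^\top\bm H\bv$ and
\[
D_i(y)=\int_0^y\{b'(\eta_i+s)-b'(\eta_i)\}\,ds,\qquad
T_n(\bv)=\sum_{i:\,\xi_i>1}w_iD_i(\Delta_i(\bv)).
\]
The function $T_n$ is convex, nonnegative and determined by $\Theta_1,\ldots,\Theta_n$. We show that it tends to zero, first at $\hV_n$ and then at every fixed point.

With $\hat\Delta_i=\Delta_i(\hV_n)$, the equation $\hV_n^\top\nabla L_n(\hat{\bt})=0$ gives
\[
\hV_n^\top\bm H\bV_n=\sum_{i=1}^nw_i\hat\Delta_i\{b'(\eta_i+\hat\Delta_i)-b'(\eta_i)\}
\geq\|\hV_n\|^2+T_n(\hV_n)+o_P(1).
\]
Here the terms with $\xi_i\leq1$ add up to $\|\hV_n\|^2+o_P(1)$, by \eqref{eq:lln} and \eqref{eq:rem}, and the others are bounded below using the monotonicity of $b'$. Rearranging,
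\[
\|\bV_n-\hV_n\|^2+2T_n(\hV_n)\leq\|\bV_n\|^2-\|\hV_n\|^2+o_P(1).
\]
Any subsequential weak limit $(\bV,\hV)$ of $(\bV_n,\hV_n)$ thus satisfies $\|\bV-\hV\|^2\leq\|\bV\|^2-\|\hV\|^2$. By hypothesis the two vectors have the same covariance, and $\bV$ is centred, so the right side has nonpositive mean. Hence $\bV=\hV$ almost surely. It follows that $\bV_n-\hV_n\toP\bm 0$ and $T_n(\hV_n)\toP0$.

Now fix $\bv$ and $\varepsilon>0$, and let $E_n=\{T_n(\bv)>\varepsilon\}$. Let $\bm e_n$ be the unit vector in the direction of $\nabla T_n(\bv)$, or a fixed unit vector if this gradient vanishes. By convexity, $T_n(\bv')\geq T_n(\bv)$ whenever $\bm e_n^\top\bv'\geq|\bv|$. So the event $F_n=\{\bm e_n^\top\bV_n>|\bv|+1\}$ satisfies $\Pr(E_n\cap F_n)\to0$.

Condition on $\Theta_1,\ldots,\Theta_n$, which determine $E_n$ and $\bm e_n$. By \eqref{eq:fit} and Lemma~\ref{lem:kernel}, the conditional mean of $\bm Z_n$, which has expectation zero, has variance $O(h^2)$. Likewise, in probability, the conditional covariance tends to $\psi^2\bm C$ and the sum of the conditional fourth moments tends to zero. Apply Lyapunov's theorem along subsequences on which these three limits are almost sure. It shows that the conditional law of $\bV_n$ converges weakly, in probability, to $\mathcal N(\bm 0,\bm A^{-1}\bm C\bm A^{-1})$. This law is nondegenerate, by C3 and because $K$ and $K^2$ vanish together. By compactness of the unit sphere, there is $\delta>0$ such that $\Pr(F_n\mid\Theta_1,\ldots,\Theta_n)\geq\delta$ with probability tending to one. Thus $\Pr(E_n\cap F_n)\geq\delta\Pr(E_n)-o(1)$, and $T_n(\bv)\toP0$.

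Finally, let $\ell\geq|c|+1+\sup|\eta|$ be a constant. Summing $T_n$ over the coordinate vectors multiplied by $\pm\ell$ gives
\[
\sum_{i:\,\xi_i>1}w_i\{D_i(\ell\xi_i)+D_i(-\ell\xi_i)\}\toP0 .
\]
For $\xi_i>1$, keeping only the last stretch of length $\xi_i$ in the integral gives $D_i(\pm\ell\xi_i)\geq\pm\xi_i\{b'(c\xi_i)-b'(\eta_i)\}$. Hence $\xi_i|b'(c\xi_i)|\leq D_i(\ell\xi_i)+D_i(-\ell\xi_i)+M\xi_i^3$, and C5 follows from \eqref{eq:lln}.
\end{proof}

\begin{proof}[Proof of the claims in Remark~\ref{rem:domain}]
Choose a compact interval $J\subset\mathcal I$ whose interior contains the range of $g$ and, in the second case, all values of $\bx^\top\bm a$. Redefine $b$ outside $J$ so that it is $C^3$ with $b''>0$ on $\R$. Beyond these two properties, Appendix~\ref{ap:theorem} uses the relation between $b$ and the law of $Y$ only on the range of $g$. It therefore applies to the modified criterion, for which C5 holds by Proposition~\ref{prop:suff}, and gives $\hat{\bt}-\bm a=O_P(h^{p+1}+N^{-1/2})$.

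If $K$ has compact support, the $\bx_i$ with $w_i>0$ are bounded, and their fitted values converge uniformly in probability to $g_0$. In the second case, $\max_i|\bx_i^\top(\hat{\bt}-\bm a)|=O_P(h+h^{-p}N^{-1/2})=o_P(1)$. Either way, with probability tending to one, all fitted values with $w_i>0$ lie in the interior of $J$. Then $\hat{\bt}$ is a strict local maximizer of the original concave criterion, and hence its unique maximizer.
\end{proof}

\end{document}
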